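# Exact directional derivatives of lower semicontinuous functions through a variational principle on the subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a variational principle on the graph of the Fréchet subdifferential of an arbitrary lower semicontinuous function on a reflexive Banach space. Given a Fréchet differentiable function $H$ that is bounded below on the subgradients, it yields an almost minimizing subgradient $p$ and a direction $v$ close to $-\nabla H(p)$ in which the function has a one-sided epi-derivative, for the norm topology, equal to $\langle p,v\rangle$. No Lipschitz, convexity or compactness assumption is made. We obtain four consequences in reflexive spaces. The Rockafellar derivative is a limit of such derivatives whenever it is less than $+\infty$. The reverse of Treiman's inclusion holds along a dense set, which depends on the point and the direction. Almost steepest descent directions exist at a dense set of points. Aubin's condition for metric regularity is necessary, for each fixed direction, at a dense set of points. Each of the last three statements fails in every nonreflexive space.

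**Keywords** Directional derivatives · Tangent cones · Multidirectional mean value inequalities · Variational principles · Reflexive spaces

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 46B10 · 46G05

## 1 Introduction

Nonsmooth analysis works with two kinds of directional derivatives. The lower Dini derivative $d^-f$ describes the behavior of a function at one point, while the derivative $d^\uparrow f$ of Rockafellar [21] describes it uniformly near the point. For a lower semicontinuous (lsc) function in finite dimensions, Ioffe [15] linked them by the formula

$$\limsup_{x\to_f\bar x}\ \inf_{v\to\bar v} d^-f(x;v)=d^\uparrow f(\bar x;\bar v). \tag{1}$$

Its geometric counterpart, due to Cornet [10] and Penot [19], relates the Bouligand and Clarke tangent cones of a closed set:

$$\liminf_{x\to_S\bar x}T_B(S;x)=T_C(S;\bar x). \tag{2}$$

In infinite dimensions the two halves of these formulas behave differently. The inclusion $\subset$ in (2) holds in every Banach space by a theorem of Treiman [22]. Correa, Gajardo and Thibault [11] derived the inequality $\geq$ in (1) from the multidirectional mean value inequalities of Clarke and Ledyaev [9] and Aussel et al. [4]. The opposite half asserts that certain directions exist, and it is false already for Lipschitz curves in Hilbert space. It is known to hold for convex and for compactly epi-Lipschitzian data [6,11]. In reflexive spaces it holds for all data if the directions are only required to converge weakly, as shown by Borwein and Strójwas [7] for sets and in [11] for functions. Likewise, Aubin's sufficient condition for metric regularity is known to be necessary when the domain space is finite dimensional [2,14].

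A weak limit of difference quotients need not be a direction along which one can move. So these results leave a basic question open. If a lsc function decreases at a uniform rate near every point, does it have a descent direction anywhere? More generally, does uniform first order information force derivatives to exist in the norm topology? For Lipschitz functions there are answers from convex duality (see, e.g., [17]) and from the differentiability theorem of Preiss [20]. A lsc function, however, may be finite only on a set that contains no segment and is not locally compact. We know of no earlier result covering that situation.

Our objective is to answer this question. Call $(x,p,v)$ an *exact triple* of $f$ if $p$ is a Fréchet subgradient of $f$ at $x$ and there are vectors $v(t)$ converging in norm to $v$ such that

$$f(x+tv(t))=f(x)+t\langle p,v\rangle+o(t)\qquad\text{as }t\to0^+. \tag{3}$$

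Let $X$ be reflexive, and let $H:X^*\to\mathbb R$ be Fréchet differentiable and bounded below on the subgradients of $f$. Our main result, Theorem 1, gives exact triples in which $p$ almost minimizes $H$ and $v$ is arbitrarily close to $-\nabla H(p)$. The function $H$ need not be convex.

It follows that for every lsc function on a reflexive space, and for all $\bar x\in\operatorname{dom}f$ and $\bar v\in X$, there is a graphically dense set $D\subset\operatorname{dom}f$ such that

$$\limsup_{x\to_f\bar x,\ x\in D}\ \inf_{v\to\bar v} d^-f(x;v)\ \le\ d^\uparrow f(\bar x;\bar v)\ \le\ \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v} d^-f(x;v). \tag{4}$$

The second inequality is the one from [11]. The first is the missing half of (1), with the ordinary Dini derivative and no further assumption on $f$. We show that its validity characterizes reflexivity. Our results treat one direction at a time, and $D$ depends on $(\bar x,\bar v)$. Example 1 shows that the dependence on the direction cannot be removed in general.

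The proof draws on three earlier ideas. The penalization behind the mean value inequality comes from [4,9]. The series of quadratic perturbations is that of Borwein and Preiss [5], used here in the dual space. The plan of almost optimizing a derivative under nested constraints that survive in the limit is due to Preiss [20], and was given a variational form by Lindenstrauss, Preiss and Tišer [16]. Their arguments start from the directional derivatives that Lebesgue's theorem supplies on lines. These are not available here. We optimize over subgradients instead, and the direction appears at the end as a gradient in the dual space.

Section 2 fixes the notation. Section 3 contains the variational principle. In Sect. 4 we derive (4) and the results on tangent cones, descent directions and metric regularity. Section 5 shows that reflexivity is necessary.

## 2 Preliminaries

In what follows $X$ is a real Banach space with dual $X^*$ and closed unit ball $\mathbb B$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $d(x,A)$ is the distance from $x$ to $A$. A lsc function $f:X\to\mathbb R\cup\{+\infty\}$ is always assumed to have nonempty domain.

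We equip $\operatorname{dom}f$ with the metric $\max\{\|x-y\|,|f(x)-f(y)|\}$. Its open and closed balls are $B_f(x,r)$ and $B_f[x,r]$. The terms *$f$-open* and *$f$-dense* and the notation $x_k\to_f x$ refer to this metric. For an $f$-dense set $D$ we put

$$\limsup_{x\to_f\bar x,\ x\in D}\ \inf_{v\to\bar v}\varphi(x;v):=\sup_{\delta>0}\ \inf_{\varepsilon>0}\ \sup_{x\in D\cap B_f(\bar x,\varepsilon)}\ \inf_{v\in B(\bar v,\delta)}\varphi(x;v),$$

and we omit $D$ when it is all of $\operatorname{dom}f$. We write $\Delta_tf(x;v):=t^{-1}[f(x+tv)-f(x)]$.

**Definition 1** (see [3,11,21]) The lower Dini, adjacent and Rockafellar derivatives of $f$ at $x\in\operatorname{dom}f$ are

$$d^-f(x;v)=\sup_{\delta>0}\ \liminf_{t\to0^+}\ \inf_{w\in B(v,\delta)}\Delta_tf(x;w),$$

$$d^af(x;v)=\sup_{\delta>0}\ \limsup_{t\to0^+}\ \inf_{w\in B(v,\delta)}\Delta_tf(x;w),$$

$$d^\uparrow f(x;v)=\sup_{\delta>0}\ \inf_{\varepsilon>0}\ \sup_{y\in B_f(x,\varepsilon),\ 0<t<\varepsilon}\ \inf_{w\in B(v,\delta)}\Delta_tf(y;w).$$

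The weak lower Dini derivative $d^-_wf(x;v)$ is the infimum of $\liminf_k\Delta_{t_k}f(x;v_k)$ over all $t_k\to0^+$ and all sequences $(v_k)$ converging weakly to $v$.

Let $\Psi_S$ be the indicator function of a closed set $S$. Its derivatives $d^-$, $d^a$, $d^\uparrow$ and $d_w^-$ at $x\in S$ are the indicator functions of the Bouligand, adjacent, Clarke and weak Bouligand cones, denoted by $T_B(S;x)$, $T_A(S;x)$, $T_C(S;x)$ and $T_B^w(S;x)$. In particular, $v\in T_A(S;x)$ means that $d(x+tv,S)=o(t)$ as $t\to0^+$.

The Fréchet subdifferential $\partial_Ff(x)$ consists of all $p\in X^*$ such that $f(y)\ge f(x)+\langle p,y-x\rangle-o(\|y-x\|)$. We put $\partial_Ff(U):=\bigcup_{x\in U}\partial_Ff(x)$. For $p\in\partial_Ff(x)$, $v\in X$ and a nonempty bounded set $K\subset X$, the definitions give

$$\langle p,v\rangle\le d_w^-f(x;v)\le d^-f(x;v)\le d^af(x;v)\le d^\uparrow f(x;v), \tag{5}$$

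$$\inf_{k\in K}\langle p,k\rangle\le\liminf_{t\to0^+}\ \inf_{k\in K}\Delta_tf(x;k). \tag{6}$$

The last three inequalities in (5) hold at every $x\in\operatorname{dom}f$.

**Definition 2** A triple $(x,p,v)$ is *exact* for $f$ if $p\in\partial_Ff(x)$ and $d^af(x;v)=\langle p,v\rangle$. The first four terms of (5) then coincide, and we denote their value by $f'(x;v)$.

This is equivalent to the description (3). Exactness is preserved when $v$ is multiplied by a positive number. If $f$ is Lipschitz near $x$, then $f'(x;v)$ is the classical one-sided directional derivative.

We use two known facts about a reflexive space $E$.

- **(F1)** (Troyanski [23]) $E$ has an equivalent norm whose square is Fréchet differentiable.
- **(F2)** (Deville, Godefroy and Zizler [13], together with (F1)) Let $\varphi$ be lsc and bounded below on $E$, and let $\gamma>0$. There is a Fréchet differentiable $h:E\to\mathbb R$, with $|h|\le\gamma$ and $\|\nabla h\|\le\gamma$ on $E$, such that $\varphi+h$ attains its minimum.

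We also need the usual Moreau regularization.

**Lemma 1** *Let $E$ be reflexive, $g:E\to\mathbb R$ convex and $L$-Lipschitz, and $\gamma>0$. There is a convex, $L$-Lipschitz, Fréchet differentiable function $\tilde g$ with $g-\gamma\le\tilde g\le g$, each of whose gradients is a subgradient of $g$ at some point.*

*Proof* Take a norm $|\cdot|\ge\|\cdot\|$ as in (F1) and put $\tilde g(y):=\min_z[g(y-z)+N|z|^2]$. The minimum is attained by reflexivity. This function is convex and $L$-Lipschitz, and $g-L^2/(4N)\le\tilde g\le g$. Let $z$ attain the minimum at $y$, and let $a$ be a subgradient of $\tilde g$ at $y$. For every $u$,

$$\langle a,u\rangle\le\tilde g(y+u)-\tilde g(y)\le\min\big\{N|z+u|^2-N|z|^2,\ g(y-z+u)-g(y-z)\big\}.$$

Hence $\tilde g$ is Fréchet differentiable at $y$ with gradient $a$, and $a$ is a subgradient of $g$ at $y-z$. It remains to take $N$ large. ∎

## 3 Existence of exact directional derivatives

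In this section $X$ is reflexive, so gradients of functions on $X^*$ belong to $X$.

**Theorem 1** *Let $X$ be reflexive, $f:X\to\mathbb R\cup\{+\infty\}$ lsc, and $U\subset\operatorname{dom}f$ nonempty and $f$-open. Let $H:X^*\to\mathbb R$ be Fréchet differentiable and bounded below on $\partial_Ff(U)$. Then for every $\varepsilon>0$ there is an exact triple $(x,p,v)$ with*

$$x\in U,\qquad H(p)\le\inf_{\partial_Ff(U)}H+\varepsilon,\qquad\|v+\nabla H(p)\|\le\varepsilon.$$

The proof needs three auxiliary results. The first is a multidirectional mean value inequality in the spirit of [4,9]. We keep the penalty parameter $L$ free, because the estimate (8) will be used with $L$ small.

**Lemma 2** *Let $f$ be lsc and bounded below on a closed ball $B$, and let $x\in B\cap\operatorname{dom}f$. Let $K\subset X$ be nonempty, bounded and convex, and let $t,L,\gamma>0$ and $\rho\in\mathbb R$. There exist $z\in B\cap\operatorname{dom}f$, $s\in[0,t]$ and $q\in X^*$ with $\|q\|\le L+\gamma$ such that*

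$$f(z)+L\,d(z,x+sK)\le f(x)+\rho s+3\gamma, \tag{7}$$

$$f(y)\ge f(z)-(L+\gamma)\|y-z\|\qquad\forall\,y\in B, \tag{8}$$

$$\langle q,k\rangle\ge\rho-\frac{\gamma}{t-s}-\gamma\|k\|\qquad\forall\,k\in K,\ \text{ if }s<t. \tag{9}$$

*Moreover, $q\in\partial_Ff(z)$ if $z$ is interior to $B$.*

*Proof* The function $(y,s)\mapsto d(y,x+sK)$ is convex and continuous on $X\times[0,t]$. Therefore

$$g(y):=\min_{0\le s\le t}\big[L\,d(y,x+sK)-\rho s\big]$$

is convex and $L$-Lipschitz, and $g(x)\le0$. Take $\tilde g$ from Lemma 1. By (F2), applied to $f+\tilde g+\Psi_B$, there are a function $h$ and a minimizer $z$ of $f+\tilde g+h$ on $B$. Let $s$ attain the minimum defining $g(z)$, and put $q:=-\nabla\tilde g(z)-\nabla h(z)$.

Comparing the values at $z$ and $x$ gives $f(z)+g(z)\le f(x)+3\gamma$, which is (7). The function $\tilde g+h$ is differentiable and $(L+\gamma)$-Lipschitz. This gives (8), the bound on $q$ and the last assertion.

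For $k\in K$ we have $sK+(t-s)k\subset tK$, so $g(z+(t-s)k)\le g(z)-\rho(t-s)$. By convexity,

$$(t-s)\langle\nabla\tilde g(z),k\rangle\le\tilde g(z+(t-s)k)-\tilde g(z)\le-\rho(t-s)+\gamma,$$

and (9) follows. ∎

With $B$ a small ball centered at $x$, $K=\{0\}$, $\rho=0$, $L=n$ and $\gamma=1/n$, the lemma gives points of subdifferentiability $z_n\to_fx$. This recovers the known fact that $\partial_Ff(U)\neq\emptyset$ for every nonempty $f$-open $U$.

The next proposition says that if a triple is not exact, then the subgradient can be increased in the direction $v$ at a linear rate. It is essential that the radius $r$ in (11) does not depend on $j$.

**Proposition 1** *Let $f$ be lsc, $p\in\partial_Ff(x)$ and $d^af(x;v)>\langle p,v\rangle$. There is $\eta>0$ with the following property. For every $\theta\in\,]0,1]$ there exist $r>0$, $z_j\to_fx$ and $q_j\in\partial_Ff(z_j)$ such that, for all $j$,*

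$$\|q_j-p\|\le2\theta,\qquad\langle q_j-p,v\rangle\ge\eta\theta, \tag{10}$$

$$f(y)\ge f(z_j)+\langle p,y-z_j\rangle-2\theta\|y-z_j\|\qquad\forall\,y\in B[x,r]. \tag{11}$$

*Proof* After a translation and the subtraction of an affine function, we may assume that $x=0$, $f(0)=0$ and $p=0$. Since $d^af(0;v)>0$, there are $\beta>0$ and $t_j\to0^+$ such that

$$\|y-t_jv\|\le\beta t_j\ \Longrightarrow\ f(y)\ge\beta t_j. \tag{12}$$

In particular $v\ne0$. We show that $\eta:=\beta/4$ works.

Fix $\theta$, and choose $r>0$ with $f(y)\ge-(\theta/2)\|y\|$ on $B:=B[0,r]$. Apply Lemma 2 with $K=\{v\}$, $t=t_j$, $L=\theta$, $\rho=\theta\beta/2$ and $\gamma=t_j^2$. We obtain $z_j$, $s_j$ and $q_j$ with

$$f(z_j)+\theta\|z_j-s_jv\|\le\theta\beta t_j/2+3t_j^2. \tag{13}$$

The left side is at least $(\theta/2)\|z_j\|-\theta t_j\|v\|$, so $\|z_j\|=O(t_j)$. Since $0\in\partial_Ff(0)$, it follows that $f(z_j)\ge-o(t_j)$. Returning to (13), we see that $z_j\to_f0$ and that, for large $j$,

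$$f(z_j)<\beta t_j,\qquad\|z_j-s_jv\|\le3\beta t_j/4.$$

By (12), the first inequality forces $\|z_j-t_jv\|>\beta t_j$. The second then gives $(t_j-s_j)\|v\|\ge\beta t_j/4$. Thus $t_j^2/(t_j-s_j)\to0$, and (9) yields $\liminf_j\langle q_j,v\rangle\ge\theta\beta/2$.

For large $j$ the point $z_j$ is interior to $B$ and $t_j^2\le\theta$. After finitely many indices are discarded, we have $q_j\in\partial_Ff(z_j)$ and (10), while (11) follows from (8). ∎

We now introduce the constraints that will keep subgradients from being lost in the limit. For $a\in X^*$, $M>0$ and $x\in\operatorname{dom}f$, let $m_{a,M}(x)$ be the least $c\ge0$ such that

$$f(y)\ge f(x)+\langle a,y-x\rangle-c\|y-x\|-M\|y-x\|^2\qquad\forall\,y\in X. \tag{14}$$

We put $m_{a,M}(x)=+\infty$ if there is no such $c$.

**Lemma 3** *Let $f$ be lsc and bounded below.*

(a) *If $a\in\partial_Ff(x)$, then $m_{a,M}(x)\to0$ as $M\to\infty$.*

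(b) *If $x_k\to x$ and $m_{a,M}(x_k)\le c<\infty$ for all $k$, then $x\in\operatorname{dom}f$, $x_k\to_fx$ and $m_{a,M}(x)\le c$.*

(c) *If $z_j\to_fx$ and (11) holds for all $j$, then*

$$\limsup_jm_{a,M}(z_j)\le\max\{m_{a,M}(x),\ \|a-p\|+2\theta\}.$$

*Proof* (a) Given $c>0$, inequality (14) holds on some ball $B[x,r]$, whatever $M$ is. Outside this ball it holds as soon as $Mr\ge\|a\|+(f(x)-\inf f)/r$.

(b) Write (14) at $x_k$ and pass to the limit. For every $y\in\operatorname{dom}f$ we get

$$f(x)\le\liminf_kf(x_k)\le\limsup_kf(x_k)\le f(y)-\langle a,y-x\rangle+c\|y-x\|+M\|y-x\|^2.$$

So $f(x)$ is finite and (14) holds at $x$. The choice $y=x$ shows that $f(x_k)\to f(x)$.

(c) We may assume that $c:=m_{a,M}(x)$ is finite. For $y\in B[x,r]$, (11) gives (14) at $z_j$ with the constant $\|a-p\|+2\theta$.

Let now $y\notin B[x,r]$, and put $e_j:=\|z_j-x\|$ and $b:=\|y-z_j\|$. For large $j$, independently of $y$, we have $b\ge r/2$. From (14) at $x$ and $\|y-x\|\le b+e_j$ we obtain

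$$f(y)\ge f(z_j)+\langle a,y-z_j\rangle-(c+2Me_j)b-Mb^2-\omega_j,$$

where $\omega_j:=|f(z_j)-f(x)|+(\|a\|+c)e_j+Me_j^2\to0$. Since $\omega_j\le(2\omega_j/r)b$, inequality (14) holds at $z_j$ for these $y$ with a constant that tends to $c$. ∎

*Proof (Theorem 1)* By (F1), there is a norm $|\cdot|$ on $X^*$ with Fréchet differentiable square such that $\|\cdot\|\le|\cdot|\le C\|\cdot\|$ for some $C\ge1$. The gradient of $|\cdot|^2$ at $q$ has norm at most $2C|q|$. For $n\ge1$ put

$$\varepsilon_n:=2^{-n},\qquad\mu_n:=\frac{\varepsilon\,\varepsilon_n}{2C},\qquad\delta_n:=\mu_n\varepsilon_n^2.$$

**Step 1. The construction.** Choose $x_1\in U$ and $p_1\in\partial_Ff(x_1)$ with $H(p_1)\le\inf_{\partial_Ff(U)}H+\delta_1$. Let $B$ be a closed ball centered at $x_1$ on which $f$ is bounded below, and put $U_0:=U\cap\operatorname{int}B$. Replacing $f$ by $f+\Psi_B$ changes neither subgradients nor derivatives at points of $U_0$. So we may assume that $f$ is bounded below.

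Put $H_0:=H$. We construct sets $U_n\subset U_{n-1}$, points $x_n\in U_n$, subgradients $p_n\in\partial_Ff(x_n)$ and functions $H_n$.

For $n\ge2$, choose $x_n\in U_{n-1}$ and $p_n\in\partial_Ff(x_n)$ such that $H_{n-1}(p_n)\le H_{n-1}(p_{n-1})$ and

$$H_{n-1}(p_n)\le H_{n-1}(q)+\delta_n\qquad\forall\,q\in\partial_Ff(U_{n-1}). \tag{15}$$

This is possible because $p_{n-1}\in\partial_Ff(U_{n-1})$ and $H_{n-1}\ge H$. Note that (15) also holds for $n=1$.

Once $(x_n,p_n)$ is chosen, for any $n\ge1$, set

$$H_n:=H_{n-1}+\mu_n|\cdot-p_n|^2.$$

By Lemma 3(a), choose $M_n$ such that $m_n:=m_{p_n,M_n}$ satisfies $m_n(x_n)\le\varepsilon_n$. Put $c_{n,n}:=4\varepsilon_n$, and for $i<n$ choose $c_{i,n}$ with

$$\max\{3\varepsilon_i,\ m_i(x_n)\}<c_{i,n}<c_{i,n-1}.$$

Choose $r_n\in\,]0,\varepsilon_n]$ such that $B_f[x_n,r_n]$ is contained in $B_f(x_{n-1},r_{n-1})$, or in $U_0$ if $n=1$. Both choices are possible because $x_n\in U_{n-1}$. Finally, define

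$$U_n:=\{y\in B_f(x_n,r_n):\ m_i(y)<c_{i,n}\ \text{ for }i=1,\dots,n\}.$$

Then $x_n\in U_n\subset U_{n-1}$, as required.

**Step 2. The limit.** The sequence $(x_n)$ is Cauchy. Let $x$ be its limit. For $k>n$ we have $x_k\in U_{n+1}$. By Lemma 3(b), $x_k\to_fx$ and $m_i(x)\le c_{i,n+1}<c_{i,n}$ for $i\le n$. Also $x\in B_f[x_{n+1},r_{n+1}]$. Hence

$$x\in U_n\qquad\forall\,n. \tag{16}$$

The numbers $\alpha_n:=H_n(p_n)=H_{n-1}(p_n)$ are nonincreasing. For $k>n$, (15) gives

$$H_{n-1}(p_k)+\mu_n|p_k-p_n|^2=H_n(p_k)\le\alpha_k\le\alpha_n\le H_{n-1}(p_k)+\delta_n. \tag{17}$$

Thus $|p_k-p_n|\le\varepsilon_n$, and $(p_n)$ converges to some $p$ with $|p-p_n|\le\varepsilon_n$. Since $m_n(x)\le4\varepsilon_n$,

$$f(y)\ge f(x)+\langle p,y-x\rangle-5\varepsilon_n\|y-x\|-M_n\|y-x\|^2\qquad\forall\,y\in X,\ \forall\,n.$$

Therefore $p\in\partial_Ff(x)$.

The function $H_\infty:=H+\sum_n\mu_n|\cdot-p_n|^2$ is Fréchet differentiable, because the series and the series of its gradients converge uniformly on bounded sets. Put $v:=-\nabla H_\infty(p)\in X$. Then

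$$\|v+\nabla H(p)\|\le\sum_n2C\mu_n\varepsilon_n\le\varepsilon.$$

In the inequality $H_n(p_k)\le\alpha_k$ from (17), let $k\to\infty$ and then $n\to\infty$. This gives $H_\infty(p)\le\inf_k\alpha_k$. In particular $H(p)\le\alpha_1=H(p_1)$, which is the required estimate of $H(p)$ since $\delta_1\le\varepsilon$. Moreover, by (15) at the index $n+1$,

$$H_\infty(p)\le\alpha_{n+1}\le H_\infty(q)+\delta_{n+1}\qquad\forall\,q\in\partial_Ff(U_n). \tag{18}$$

**Step 3. Exactness.** Suppose that $d^af(x;v)>\langle p,v\rangle$, and take $\eta$ from Proposition 1. Fix $n$, and let $z_j$ and $q_j$ be given by that proposition for $\theta=\varepsilon_n$. For $i\le n$ we have $\|p_i-p\|+2\theta\le3\varepsilon_i$. So Lemma 3(c) and (16) give

$$\limsup_jm_i(z_j)\le\max\{m_i(x),3\varepsilon_i\}<c_{i,n}.$$

Since also $z_j\to_fx\in B_f(x_n,r_n)$, we have $z_j\in U_n$ for large $j$.

Thus for every $n$ there is $q^n\in\partial_Ff(U_n)$ with $\|q^n-p\|\le2\varepsilon_n$ and $\langle q^n-p,v\rangle\ge\eta\varepsilon_n$. By (18) and the Fréchet differentiability of $H_\infty$ at $p$,

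$$-\delta_{n+1}\le H_\infty(q^n)-H_\infty(p)=-\langle q^n-p,v\rangle+o(\varepsilon_n)\le-\eta\varepsilon_n+o(\varepsilon_n).$$

This is impossible, because $\delta_{n+1}=o(\varepsilon_n)$. In view of (5), the triple $(x,p,v)$ is exact. ∎

## 4 Reverse inequalities between directional derivatives

For a nonempty bounded closed convex set $K\subset X$ and a nonempty $f$-open set $U$, put

$$R(K,U):=\sup_{p\in\partial_Ff(U)}\ \inf_{k\in K}\langle p,k\rangle.$$

This quantity does not increase when $K$ is enlarged or $U$ is reduced. Multidirectional mean value inequalities estimate it from below. The next theorem shows that, after any enlargement of $K$ by a ball, it is almost attained by a derivative that exists.

**Theorem 2** *Let $X$ be reflexive, $f$ lsc and $R(K,U)<+\infty$. Let $\delta>0$ and $K_\delta:=K+\delta\mathbb B$. For every $\varepsilon>0$ there is an exact triple $(x,p,v)$ with $x\in U$, $d(v,K_\delta)\le\varepsilon$ and*

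$$|f'(x;v)-R(K_\delta,U)|\le\varepsilon,\qquad\inf_{k\in K_\delta}\langle p,k\rangle\ge R(K_\delta,U)-\varepsilon.$$

*Proof* Write $R:=R(K,U)$ and $R':=R(K_\delta,U)$. Both are finite. The function $\sigma(p):=-\inf_{k\in K_\delta}\langle p,k\rangle$ is convex and Lipschitz on $X^*$. Its subgradients lie in the weakly compact convex set $-K_\delta$, and its infimum on $\partial_Ff(U)$ is $-R'$.

Let $\gamma>0$, and let $H$ be the regularization of $\sigma$ given by Lemma 1. Theorem 1 provides an exact triple with $x\in U$, $H(p)\le-R'+\gamma$ and $\|v-k\|\le\gamma$, where $k:=-\nabla H(p)\in K_\delta$. Hence

$$R'-2\gamma\le-\sigma(p)\le R'.$$

Since $-\sigma(p)\le R-\delta\|p\|$, we have $\|p\|\le(R-R'+2\gamma)/\delta$. By the convexity of $H$,

$$-\sigma(p)\le\langle p,k\rangle\le H(0)-H(p)\le-\sigma(p)+\gamma.$$

It follows that $|\langle p,v\rangle-R'|\le2\gamma+\gamma(R-R'+2\gamma)/\delta$. A small $\gamma$ gives all the assertions. ∎

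As a first consequence, weak derivatives at all points produce norm derivatives at densely many points.

**Corollary 1** *Let $X$ be reflexive, $f$ lsc, $K$ and $U$ as above, and $r\in\mathbb R$. Assume that every $x\in U$ satisfies*

$$\inf_{k\in K}d_w^-f(x;k)\le r\qquad\text{or}\qquad\liminf_{t\to0^+}\ \inf_{k\in K}\Delta_tf(x;k)\le r. \tag{19}$$

*Then, for every $\varepsilon>0$, the points $x\in U$ that belong to an exact triple $(x,p,v)$ with $d(v,K)<\varepsilon$ and $f'(x;v)<r+\varepsilon$ are $f$-dense in $U$.*

*Proof* By (5) and (6), $R(K,V)\le r$ for every nonempty $f$-open $V\subset U$. Apply Theorem 2 on $V$ with both parameters equal to $\varepsilon/3$. ∎

To reach the Rockafellar derivative we need its dual description. This is a form of the known representation of the Clarke subdifferential by Fréchet subgradients (see [7,18]). We include a proof for completeness.

**Proposition 2** *Let $X$ be reflexive, $f$ lsc, $\bar x\in\operatorname{dom}f$ and $\bar v\in X$. Put $R_\delta:=\inf_{\varepsilon>0}R(B[\bar v,\delta],B_f(\bar x,\varepsilon))$. Then $R_\delta$ increases to $d^\uparrow f(\bar x;\bar v)$ as $\delta$ decreases to $0$.*

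*Proof* Monotonicity is clear, and $R_\delta\le d^\uparrow f(\bar x;\bar v)$ follows from (6).

Conversely, let $\rho>\sup_\delta R_\delta$ be real. Fix $\delta>0$ and put $K:=B[\bar v,\delta]$. Choose $\varepsilon$ with $R(K,B_f(\bar x,\varepsilon))<\rho$, and then $\varepsilon_0\in\,]0,\varepsilon[$ such that $f>f(\bar x)-\varepsilon$ on $B:=B[\bar x,\varepsilon_0]$. Consider any $x\in\operatorname{dom}f$ and $t>0$ with

$$\|x-\bar x\|+t(\|\bar v\|+\delta)<\varepsilon_0,\qquad f(x)+|\rho|t<f(\bar x)+\varepsilon.$$

These conditions hold for all $x$ that are $f$-close to $\bar x$ and all small $t$.

Lemma 2 with $L=n$ and $\gamma=1/n$ gives $z_n$, $s_n$ and $q_n$. By (7),

$$d(z_n,x+s_nK)\to0,\qquad f(z_n)\le f(x)+\rho s_n+3/n.$$

So for large $n$ we have $z_n\in B_f(\bar x,\varepsilon)\cap\operatorname{int}B$ and $q_n\in\partial_Ff(z_n)$. If $t-s_n$ stayed away from $0$ along a subsequence, (9) would give $R(K,B_f(\bar x,\varepsilon))\ge\rho$. Hence $s_n\to t$.

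Consequently $v_n:=(z_n-x)/t$ lies in $B(\bar v,2\delta)$ for large $n$, and $\limsup_n\Delta_tf(x;v_n)\le\rho$. Since $\delta$ was arbitrary, $d^\uparrow f(\bar x;\bar v)\le\rho$. ∎

We can now prove the first inequality of (4), even with the larger derivative $d^af$.

**Theorem 3** *Let $X$ be reflexive, $f$ lsc, $\bar x\in\operatorname{dom}f$ and $\bar v\in X$.*

(a) *There is an $f$-dense set $D\subset\operatorname{dom}f$ such that*

$$\limsup_{x\to_f\bar x,\ x\in D}\ \inf_{v\to\bar v}d^af(x;v)\le d^\uparrow f(\bar x;\bar v). \tag{20}$$

(b) *If $d^\uparrow f(\bar x;\bar v)<+\infty$, there are exact triples $(x_k,p_k,v_k)$ with $x_k\to_f\bar x$, $\|v_k-\bar v\|\to0$ and*

$$d^\uparrow f(\bar x;\bar v)=\lim_kf'(x_k;v_k).$$

*Proof* (a) We may assume that $d^\uparrow f(\bar x;\bar v)<+\infty$. Let the real numbers $r_k$ decrease strictly to this value. By Proposition 2 there are balls $U_k:=B_f(\bar x,\varepsilon_k)$, with $\varepsilon_k$ decreasing to $0$, such that $R(B[\bar v,1/k],U_k)<r_k$. Theorem 2, applied on the $f$-open subsets of $U_k$, shows that

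$$G_k:=\Big\{x\in U_k:\ \inf_{v\in B(\bar v,2/k)}d^af(x;v)<r_k\Big\}$$

is $f$-dense in $U_k$. Put $G_0:=U_0:=\operatorname{dom}f$ and

$$D:=\{\bar x\}\cup\bigcup_{k\ge0}(G_k\setminus U_{k+1}).$$

To see that $D$ is $f$-dense, let $V$ be a small $f$-open neighborhood of a point other than $\bar x$. There is a largest $k$ with $V\cap U_k\ne\emptyset$. Then $V$ meets $G_k$ and misses $U_{k+1}$, so it meets $D$.

For $k\ge1$, every $x\in D\cap U_k$ other than $\bar x$ belongs to some $G_l$ with $l\ge k$. Hence

$$\inf_{v\in B(\bar v,2/k)}d^af(x;v)<r_k.$$

The same inequality holds at $\bar x$, because $d^af\le d^\uparrow f$. This proves (20).

(b) Decrease the numbers $\varepsilon_k$ so that $R(B[\bar v,2/k],U_k)$ is within $1/k$ of $R_{2/k}$, or is less than $-k$ if $R_{2/k}=-\infty$. By Proposition 2, these quantities converge to $d^\uparrow f(\bar x;\bar v)$. Now apply Theorem 2 on $U_k$ with $K=B[\bar v,1/k]$ and $\delta=\varepsilon=1/k$. ∎

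For $f=\Psi_S$, Theorem 3(a) and Corollary 1 take the following form.

**Corollary 2** *Let $S$ be a nonempty closed subset of a reflexive space.*

(i) *For every $\bar x\in S$ and $\bar v\in T_C(S;\bar x)$ there is a dense set $D\subset S$ such that $d(\bar v,T_A(S;x))\to0$ as $x\to\bar x$ in $D$.*

(ii) *Let $K$ be bounded, closed and convex, and let $U$ be relatively open in $S$. If $T_B^w(S;x)$ meets $K$ for all $x\in U$, then for every $\varepsilon>0$ the cone $T_A(S;x)$ meets $K+\varepsilon\mathbb B$ for all $x$ in a dense subset of $U$.*

We turn to descent directions. The strong slope of $f$ at $x\in\operatorname{dom}f$ is

$$|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.$$

**Corollary 3** *Let $X$ be reflexive, $f$ lsc and $\varepsilon>0$. For every $x$ in an $f$-dense subset of $\operatorname{dom}f$ there is an exact triple $(x,p,v)$ with $\|v\|\le1$ and*

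$$\|p\|-\varepsilon\le-f'(x;v)\le|\nabla f|(x)\le\|p\|.$$

*Proof* The last two inequalities hold for every exact triple with $\|v\|\le1$. Let $U$ be nonempty and $f$-open, and put $c:=\inf\{\|p\|:p\in\partial_Ff(U)\}$. Then $R(\{0\},U)=0$ and $R(\mathbb B,U)=-c$. For $\gamma>0$, Theorem 2 with $K=\{0\}$ and $\delta=1$ gives an exact triple $(x,p,w)$ with

$$x\in U,\qquad\|w\|\le1+\gamma,\qquad\langle p,w\rangle\le-c+\gamma,\qquad\|p\|\le c+\gamma.$$

Take $v:=w/(1+\gamma)$ with $\gamma$ small. ∎

Next, let $Y$ be any Banach space. A multifunction $F:X\rightrightarrows Y$ is metrically regular with constant $\kappa>0$ on an open set $O\subset X\times Y$ if

$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\qquad\forall\,(x,y)\in O.$$

Aubin's criterion [2,14] derives this property locally from the existence, at all nearby points of the graph and for all $w\in Y$, of Bouligand tangent vectors $(u,w)$ with $\|u\|$ at most a constant times $\|w\|$. Here is a converse.

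**Corollary 4** *Let $X$ be reflexive. Let $F:X\rightrightarrows Y$ have closed graph and be metrically regular with constant $\kappa$ on $O$. Fix $w\in Y$ and $\varepsilon>0$. Then at every point $(x,y)$ of a dense subset of $O\cap\operatorname{gph}F$ there is $u\in X$ with*

$$(u,w)\in T_A(\operatorname{gph}F;(x,y)),\qquad\|u\|\le\kappa\|w\|+\varepsilon.$$

*If $F$ is single-valued and locally Lipschitz, then $t^{-1}[F(x+tu)-F(x)]\to w$ in norm as $t\to0^+$.*

*Proof* Fix $(x_0,y_0)\in O\cap\operatorname{gph}F$. In the reflexive space $X\times\mathbb R$ consider the closed sets

$$S:=\{(x,s):y_0+sw\in F(x)\},\qquad K:=B[0,\kappa\|w\|+\varepsilon/2]\times\{1\}.$$

By metric regularity, $(x,s)+tK$ meets $S$ whenever $(x,s)\in S$ is near $(x_0,0)$ and $t>0$ is small. Corollary 1, applied to $\Psi_S$ with $r=0$, gives points $(x,s)\in S$ arbitrarily near $(x_0,0)$ and vectors $(u',\tau)\in T_A(S;(x,s))$ arbitrarily near $K$. Take $y:=y_0+sw$ and $u:=u'/\tau$. The last assertion follows from the definition of $T_A$ and the Lipschitz property. ∎

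Finally, reflexivity of the space can be traded for weak compactness of the set of directions. This should be compared with the norm compact sets of directions used in [6,11].

**Corollary 5** *Let $X$ be any Banach space, $f$ lsc, $U$ an $f$-open set, $K$ nonempty, convex and weakly compact, and $r\in\mathbb R$. Assume that the second condition in (19) holds at every $x\in U$. Then, for every $\varepsilon>0$ and every $x$ in an $f$-dense subset of $U$, there is $v$ with $d(v,K)<\varepsilon$ and $d^af(x;v)<r+\varepsilon$.*

*Proof* By [12] there are a reflexive space $E$ and a bounded linear operator $T:E\to X$ such that $K\subset T(\mathbb B_E)$. Put $K_0:=\mathbb B_E\cap T^{-1}(K)$, so that $T(K_0)=K$.

Let $V\subset U$ be $f$-open and $x_0\in V$. The function $g:=f(x_0+T\,\cdot)$ satisfies the second condition in (19), with $K_0$, on the nonempty $g$-open set $\{e:x_0+Te\in V\}$. Apply Corollary 1 to $g$, and use the inequalities $d^af(x_0+Te;Tu)\le d^ag(e;u)$ and $d(Tu,K)\le\|T\|\,d(u,K_0)$. ∎

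## 5 Nonreflexive spaces and sharpness

The role of reflexivity for weak tangent cones was studied by Borwein and Strójwas [7,8]. We show that it is also necessary for the conclusions of Theorem 3(a) and Corollaries 2–4. All the counterexamples come from one set.

**Lemma 4** *Let $E$ be a nonreflexive Banach space. There are a closed additive subgroup $\Lambda\subset E$ and a functional $\ell\in E^*$ such that:*

(i) *for every $t\in\mathbb R$ there is $\lambda(t)\in\Lambda$ with $\ell(\lambda(t))=t$ and $\|\lambda(t)\|\le|t|$;*

(ii) *$T_B^w(\Lambda;x)=\{0\}$ for every $x\in\Lambda$.*

*Proof* Take $\ell$ with $\|\ell\|=2$. The set $A:=\{y:\|y\|\le1,\ \ell(y)=1\}$ is closed, convex, bounded and bounded away from $0$. It contains a translate of a ball of the nonreflexive space $\ker\ell$, so it is not weakly compact.

By the Kadec–Pełczyński criterion [1, Theorem 1.5.6], a bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. Let $(y_n)_{n\ge0}$ be such a sequence in $A$, with closed linear span $E_0$ and coordinate functionals $y_n^*$. Define the closed subgroup

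$$\Lambda:=\{x\in E_0:\ y_n^*(x)\in2^{-n}\mathbb Z\ \text{ for all }n\ge0\}.$$

For $t\ge0$, binary expansion gives $t=\sum_na_n$ with $0\le a_n\in2^{-n}\mathbb Z$. Put $\lambda(t):=\sum_na_ny_n$ and $\lambda(-t):=-\lambda(t)$. This proves (i).

Suppose that $x\in\Lambda$ and $x+t_kv_k\in\Lambda$, where $t_k\to0^+$ and $v_k\to v$ weakly. Then $v_k$ and $v$ lie in $E_0$. For each $n$, the numbers $y_n^*(t_kv_k)$ lie in $2^{-n}\mathbb Z$ and tend to $0$, so they vanish for large $k$. Hence $y_n^*(v)=0$ for all $n$, and $v=0$. ∎

**Theorem 4** *For a Banach space $X$ the following assertions are equivalent.*

(a) *$X$ is reflexive.*

(b) *For every lsc $f$, $\bar x\in\operatorname{dom}f$ and $\bar v\in X$, the first inequality of (4) holds for some $f$-dense set $D$.*

(c) *For every closed $S\subset X$, $\bar x\in S$ and $\bar v\in T_C(S;\bar x)$, there is a dense set $D\subset S$ such that $d(\bar v,T_B(S;x))\to0$ as $x\to\bar x$ in $D$.*

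(d) *For every lsc $f$ with $|\nabla f|\ge1$ on $\operatorname{dom}f$, there are $x\in\operatorname{dom}f$ and $v\in X$ with $d^-f(x;v)<0$.*

(e) *If $F:X\rightrightarrows\mathbb R$ has nonempty closed graph and is metrically regular on $X\times\mathbb R$, then its graph has, at some point, a Bouligand tangent vector of the form $(u,1)$.*

*Proof* Assertion (a) implies (b), (d) and (e) by Theorem 3 and Corollaries 3 and 4. Assertion (b) implies (c) by taking $f=\Psi_S$. Suppose now that $X$ is not reflexive. We show that (c), (d) and (e) all fail.

Apply Lemma 4 with $E=X$, and put $f:=\ell+\Psi_\Lambda$. For $x\in\Lambda$, the points $x+\lambda(-t)$ with $t\to0^+$ show that $|\nabla f|(x)\ge1$. By (ii), $d^-f(x;v)=+\infty$ for $v\ne0$, while $d^-f(x;0)=0$. Thus (d) fails.

Let $F(x):=\{\ell(x)\}$ for $x\in\Lambda$ and $F(x):=\emptyset$ otherwise. Its graph is closed, and by (i) it is metrically regular with constant $1$. A tangent vector $(u,1)$ to the graph would satisfy both $u=0$ and $\ell(u)=1$. Thus (e) fails.

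For (c), write $X=\mathbb Re\oplus E$ with $E$ a closed hyperplane, and apply Lemma 4 to the nonreflexive space $E$. The set

$$S:=\{te+y:\ t\in\mathbb R,\ y\in\Lambda,\ \ell(y)=t^2\}$$

is closed. If $x=te+y\in S$ and $s>0$, then

$$x+se+\lambda(2ts+s^2)\in S,\qquad\|\lambda(2ts+s^2)\|\le s(2|t|+s).$$

Hence $e\in T_C(S;0)$.

On the other hand, let $\tau e+u\in T_B(S;te+y)$ with $u\in E$. Then $u=0$ by (ii), and $2t\tau=\ell(u)=0$. So $T_B(S;x)=\{0\}$ on the relatively open set $\{te+y\in S:t\ne0\}$. This set contains the points $te+\lambda(t^2)$, $t\neq0$, which tend to $0$ with $t$. Every dense subset of $S$ therefore contains points arbitrarily near $0$ at which the Bouligand cone is trivial. Thus (c) fails. ∎

We close by showing that, even in Hilbert spaces, the points we have found must be allowed to depend on the direction.

*Example 1* Let $(e_n)$ be the canonical basis of $\ell_2(\mathbb Z)$, and let $\psi(s):=\max\{0,1-|s|\}$. Put $\phi(0):=0$ and

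$$\phi(t):=t\sum_{n\in\mathbb Z}\psi(\ln|t|-n)\,e_n\qquad(t\ne0).$$

At each $t$ at most two coordinates are nonzero, and each coordinate is $2$-Lipschitz. So $\phi$ is Lipschitz. As $t\to0$, the quotient $\phi(t)/t$ tends weakly to $0$ and has norm at least $1/\sqrt2$. It therefore has no cluster point in norm.

For an uncountable set $\Gamma$, define the Lipschitz map

$$G:\ell_2(\Gamma)\to\ell_2(\Gamma;\ell_2(\mathbb Z)),\qquad G(y):=(\phi(y_\alpha))_{\alpha\in\Gamma}.$$

Then $F:=G^{-1}$ has closed graph and is metrically regular on the whole product space, so Corollary 4 applies to each direction $w$. However, every $y$ has a coordinate $y_\alpha=0$. If $w$ is the corresponding unit vector, no pair $(u,w)$ is a Bouligand tangent to $\operatorname{gph}F$ at $(G(y),y)$. Thus no point of the graph serves all directions.

The spaces in this example are not separable. We do not know whether, in Corollary 4, one point can always be chosen for two given directions.
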